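# A 4-Approximation for Vertex Deletion under a Hard Bound on the Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vertex cover with hard capacities, the loads that an edge places on its two endpoints must add up to its demand, and the weighted problem is as hard as set cover. We study what happens when the loads are multiplied instead. The capacity constraints then become an eigenvalue constraint. The basic case is a well-known problem: delete a cheapest set of vertices from an undirected graph so that its spectral radius becomes at most $\lambda$. The best earlier guarantee we know of loses a factor $O(\log n)$ in the cost and also exceeds $\lambda$ by a factor $1+\epsilon$.

We give a deterministic polynomial-time 4-approximation that never exceeds $\lambda$. Costs and edge weights are arbitrary non-negative rationals, and $\lambda$ is part of the input. For edge deletion we obtain a 10-approximation. The vertex algorithm applies to every symmetric matrix with non-positive off-diagonal entries. It therefore also gives 4-approximations for weighted hard-capacity vertex cover with multiplied loads, and for meeting a bound on a grounded Laplacian eigenvalue or a mean hitting time. Vertex deletion is at least as hard as vertex cover. Without the sign condition it has no constant-factor approximation unless P = NP.

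## 1 Introduction

An instance of *vertex cover with hard capacities* consists of an undirected graph $(V,E)$ whose vertices have costs and capacities. Each edge $e=uv$ places non-negative loads $y(e,u)$ and $y(e,v)$ on its endpoints, and their sum must reach the demand of the edge. We must buy vertices, each in a bounded number of copies, so that no vertex is overloaded.

Chuzhoy and Naor [8] gave a 3-approximation for unit costs and unit demands in simple graphs. They also showed that with general costs the problem is as hard as set cover. Their hard instances have a simple form. Every vertex $v$ comes with a capacity $k(v)$, and paying $w(v)$ amounts to deleting $v$ together with its edges.

Give each edge a weight $a(e)>0$, and consider three rules for serving it:

$$\frac{y(e,u)+y(e,v)}{2}\ge a(e),\qquad \sqrt{y(e,u)\,y(e,v)}\ge a(e),\qquad \min\{y(e,u),y(e,v)\}\ge a(e).$$

Suppose that all weights are 1 and all capacities are $\lambda$. The first rule, which is the classical one, can be met exactly when every subgraph has average degree at most $\lambda$. The third can be met exactly when the maximum degree is at most $\lambda$. With general costs and capacities, the deletion problem is set-cover hard under both rules, by the incidence graph construction of [8].

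This paper is about the middle rule. It can be met exactly when the *spectral radius*, the largest eigenvalue of the weighted adjacency matrix $A$, is at most $\lambda$ (Lemma 1). Its deletion problem is thus *spectral radius minimization*: find a cheapest set of vertices, or of edges, whose removal brings the spectral radius down to $\lambda$. For $\lambda=0$ the vertex version is weighted vertex cover.

This problem is a standard model of vaccination and quarantine. An SIS epidemic on a network dies out quickly once the spectral radius is below the ratio of the recovery rate to the infection rate [11]. The bound $\lambda$ is therefore a hard constraint, since a solution that exceeds it loses this guarantee.

**Prior Work** The factor 3 of [8] was lowered to 2 by Gandhi *et al.* [10]. Kao [13] and Wong [25] obtained a factor $f$ for hypergraphs of rank $f$. All these results need unit costs. For general costs, Wolsey's analysis of the greedy algorithm for submodular cover [24] gives a logarithmic factor. Chandrasekaran, Chekuri and Kulkarni [7] proved that deleting vertices to bound the density of all subgraphs is logarithmically hard, even for a constant bound.

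Spectral radius minimization is NP-hard, and much of its literature concerns heuristics based on degrees and eigenvectors [22, 23]. Continuous versions, in which infection and recovery rates are adjusted gradually, can be solved by convex programming [19]. For the deletion problem, Saha, Adiga, Prakash and Vullikanti [20] gave bicriteria algorithms. Their best bound, for any constant $\epsilon>0$, is cost $O(\log n)$ times the optimum with spectral radius at most $(1+\epsilon)\lambda$, where $n=|V|$. For general $\lambda$, we know of no earlier constant factor even with this violation, and of no polylogarithmic factor without it.

A related problem in control theory is to choose leaders in a network so that the grounded Laplacian has a large smallest eigenvalue [18]. Clark *et al.* [9] give a greedy method for it with an instance-dependent guarantee.

### 1.1 Our Contribution

Our main result is a deterministic polynomial-time 4-approximation for spectral radius minimization by vertex deletion in undirected graphs (Theorem 7). It allows arbitrary non-negative costs and edge weights, and it meets the threshold exactly. So although the spectral radius lies between two parameters whose deletion problems are set-cover hard, its own deletion problem has a small constant factor. For edge deletion, under the same assumptions, we obtain a 10-approximation (Theorem 10).

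We prove the vertex result in a more general form. The input is any symmetric matrix $Q$ with non-positive off-diagonal entries, and the goal is to delete a cheapest set of indices so that the remaining principal submatrix is positive semidefinite. This yields 4-approximations for several other problems, including weighted hard-capacity vertex cover under the middle rule, with arbitrary multiplicities.

The proof has two main parts. First, we regard a non-negative diagonal matrix $D$ with $Q+D\succ0$ as a fractional solution, which deletes $v$ to the extent $D_{vv}(Q+D)^{-1}_{vv}$. Such a solution can be rounded with no loss at all, but the resulting relaxation is not convex. Second, we show that whenever $Q+D/2$ is positive semidefinite and singular, its null vector yields a linear inequality satisfied by all integral solutions. The algorithm lowers $D$ until it reaches either a cheap fractional solution or such an inequality, and it uses the inequalities to guide the next attempt.

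Several ingredients have precedents. The rounding is the method of conditional expectations for a determinantal measure, which here may be signed. When $Q$ is a Laplacian, this measure is the law of the roots of a random spanning forest [2]. Tracking a matrix inverse through rank-one updates is familiar from spectral sparsification [4]. Our inequality uses the classical subadditivity of capacity from potential theory. The scheme of either rounding or finding an inequality follows Carr *et al.* [6], and the outer loop uses a standard logarithmic potential, as in [12].

The vertex problem is at least as hard as vertex cover for every fixed integer threshold. We do not close the gap between 2 and 4. We also show that, under the usual complexity assumptions, a constant factor requires both the symmetry and the sign condition.

Section 2 collects the facts we need about matrices. Section 3 presents the 4-approximation, and Section 4 the hardness results. Edge deletion is treated in Section 5, and further applications in Section 6.

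## 2 Preliminaries

All input numbers are rational and written in binary. Inequalities $\le$ and $\ge$ between vectors or matrices are entrywise. We write $Q\succ0$ and $Q\succeq0$ for positive definite and positive semidefinite. The principal submatrix on an index set $U$ is $Q[U]$, and the empty matrix counts as positive definite. The unit vector of index $v$ is $\mathbf e_v$.

A *Z-matrix* is a square matrix whose off-diagonal entries are non-positive. An *M-matrix* is an invertible Z-matrix whose inverse is non-negative. We use three standard facts; see [5, Chapter 6] for the first two.

- **(F1)** A symmetric Z-matrix is an M-matrix if and only if it is positive definite.
- **(F2)** If $M$ is an M-matrix and $M'\ge M$ is a Z-matrix, then $M'$ is an M-matrix and $(M')^{-1}\le M^{-1}$.
- **(F3)** A symmetric Z-matrix $Q$ satisfies $|p|^TQ|p|\le p^TQp$ for all $p$. Hence, if $Q\succeq0$, every symmetric Z-matrix $Q'\ge Q$ is also positive semidefinite. If in addition $Q$ is singular, it has a non-zero null vector $r\ge0$.

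An instance of *spectral vertex cover* is a symmetric Z-matrix $Q$ indexed by $V$, together with costs $w(v)\ge0$. A set $X\subseteq V$ is a *cover* if $Q[V\setminus X]\succeq0$. We seek a cover of minimum cost, and denote this cost by $OPT$. Spectral radius minimization by vertex deletion is the case $Q=\lambda I-A$.

The link with capacities is the following form of the Perron–Frobenius theorem. It is essentially the labeling criterion of Lu and Man [15].

**Lemma 1** *Let $K$ be the diagonal matrix of capacities $k(v)\ge0$. Then $K-A\succeq0$ if and only if there are loads $y\ge0$ such that $y(e,u)y(e,v)\ge a(e)^2$ for every edge $e=uv$, and $\sum_{e\ni v}y(e,v)\le k(v)$ for every vertex $v$.*

**Proof:** Given such loads, every vector $p$ satisfies $2a(e)p_up_v\le y(e,u)p_u^2+y(e,v)p_v^2$. Summing over the edges gives $p^TAp\le p^TKp$.

Conversely, let $K-A\succeq0$. On each connected component, the smallest eigenvalue of $K-A$ has a strictly positive eigenvector. Together these vectors form a strictly positive $r$ with $Ar\le Kr$. Take $y(e,u)=a(e)r_v/r_u$ and $y(e,v)=a(e)r_u/r_v$. □

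**Lemma 2** *Let $H$ be a symmetric integer matrix of order at most $n$, with operator norm at most $R$, where $R\ge1$. Every non-zero eigenvalue of $H$ has absolute value at least $R^{-n}$.*

**Proof:** Up to sign, the product of the non-zero eigenvalues is a coefficient of the characteristic polynomial. It is therefore a non-zero integer, and each of its factors has absolute value at most $R$. □

We scale $Q$ to be integral, and set
$$R=2+\sum_{u,v}|Q_{uv}|,\qquad \gamma=R^{-n}.$$
Let $H$ be obtained from $Q$ by deleting indices or by zeroing symmetric pairs of entries. By Lemma 2,
$$H+\gamma I\succ0\ \Longrightarrow\ H\succeq0. \tag{1}$$
Similarly, $H\succ0$ if and only if $H-\gamma I\succeq0$. Replacing $Q$ by $Q-\gamma I$ therefore extends our algorithms to the strict requirement that the spectral radius be below $\lambda$.

## 3 Vertex Deletion

### 3.1 Rounding a Fractional Cover

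For a vector $d\ge0$, write $D=\mathrm{diag}(d)$. We call $d$ a *fractional cover* if $Q+D\succ0$, and we then define
$$G=(Q+D)^{-1},\qquad x_v(d)=d_vG_{vv}.$$
For intuition, suppose that $Q[V\setminus X]\succ0$. If $d$ is zero outside $X$ and tends to infinity on $X$, then $x(d)$ tends to the indicator vector of $X$. In general, $x_v(d)$ may exceed 1.

**Lemma 3** *Given a fractional cover $d$, we can find in polynomial time a set $Y$ with $Q[V\setminus Y]\succ0$ and $w(Y)\le\sum_v w(v)x_v(d)$.*

**Proof:** We process the vertices with $d_v>0$ one at a time. Each is either *deleted*, meaning that it joins $Y$ and leaves the matrix, or *kept*, meaning that $d_v$ is set to 0. We maintain that the current matrix $M=(Q+D)[V\setminus Y]$ is positive definite. With $G=M^{-1}$, we also ensure that
$$\Phi=w(Y)+\sum_{u\notin Y}w(u)d_uG_{uu}$$
never increases. At the end $d$ vanishes outside $Y$, and the lemma follows.

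Consider a vertex $v$. Put $x=d_vG_{vv}$ and $g=G\mathbf e_v$. Deleting $v$ preserves positive definiteness, and the new inverse, padded with a zero row and column, is
$$G^-=G-\frac{gg^T}{G_{vv}}.$$
No diagonal entry increases, and the term $w(v)x$ in $\Phi$ is replaced by $w(v)$. So if $x\ge1$, we delete $v$.

Now let $x<1$. Then $M-d_v\mathbf e_v\mathbf e_v^T$ is also positive definite, so keeping $v$ is allowed. By the Sherman–Morrison formula, the inverse of this matrix is
$$G^+=G+\frac{d_v\,gg^T}{1-x}.$$
Observe that $xG^-+(1-x)G^+=G$. Hence the values $\Phi^-$ and $\Phi^+$ obtained by deleting and by keeping $v$ satisfy $x\Phi^-+(1-x)\Phi^+=\Phi$. We choose the option with the smaller value.

Every matrix we invert is a principal submatrix of the original $Q+D$ with some entries of $d$ set to zero. So all numbers have polynomial size. □

### 3.2 An Inequality for Integral Covers

The preceding proof did not use the signs of $Q$. They enter in the next lemma.

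**Lemma 4** *Let $d$ be a fractional cover, and let $r\ge0$ satisfy $(Q+D/2)r=0$. Then every cover $X$ satisfies*
$$\sum_{v\in X}\frac{r_v^2}{G_{vv}}\ \ge\ \frac14\sum_{v\in V}d_vr_v^2 .$$

**Proof:** Let $M=Q+D$ and $N=Q+D/2$. By (F1), $G\ge0$. Also $Mr=Dr/2\ge0$.

Since $G[X]$ is invertible, there is a vector $\mu$ supported on $X$ such that $z=G\mu$ agrees with $r$ on $X$. The vector $p=r-z$ vanishes on $X$. We bound $z^TMz$ from both sides.

*Lower bound.* Since $Nr=0$, we have $p^TNp=z^TNz$. Since $X$ is a cover,
$$0\le p^TQp=z^TNz-\frac12\sum_vd_vp_v^2=z^TMz-\frac12\sum_vd_v(z_v^2+p_v^2).$$
As $z_v+p_v=r_v$, we have $z_v^2+p_v^2\ge r_v^2/2$. Thus $z^TMz\ge\frac14\sum_vd_vr_v^2$.

*Upper bound.* We first show that $\mu\ge0$. Outside $X$, the vector $Mp=Mr-\mu$ is non-negative. Since $p$ vanishes on $X$ and $M[V\setminus X]$ is an M-matrix, it follows that $p\ge0$. For $v\in X$ we then have
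$$\mu_v=(Mr)_v-\sum_{u\notin X}M_{vu}p_u\ge0 .$$
Consequently, $r_v=\sum_{u\in X}G_{vu}\mu_u\ge G_{vv}\mu_v$ for every $v\in X$. Therefore
$$z^TMz=\sum_{v\in X}\mu_vr_v\le\sum_{v\in X}\frac{r_v^2}{G_{vv}}.$$
The two bounds together prove the lemma. □

### 3.3 Testing a Target Vector

The following definition will also serve for edge deletion, so we state it for an arbitrary set of items with costs and a family of covers. An *$\alpha$-test* receives $\epsilon\in(0,1/10]$ and a positive rational *target* $t_i$ for every item $i$. In time polynomial in $1/\epsilon$ and in the size of its input, it returns one of the following:

- **(A)** a cover $Y$ with $w(Y)\le(1+\epsilon)\sum_iw(i)t_i$;
- **(B)** a probability vector $\pi$ such that $\sum_{i\in X}\pi_i/t_i\ge1/\alpha$ for every cover $X$.

Our test for spectral vertex cover has three steps.

**Step 1: (Initialization)** Let $T=\{v:(1+\epsilon)t_v\ge1\}$ and $U=V\setminus T$. Delete $T$, so that for the rest of the test $Q$ stands for $Q[U]$. Set $d_v=\Lambda$ for all $v\in U$, where $\Lambda=3R/\epsilon$.

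**Step 2: (Descent)** While some $v\in U$ has $d_v>\gamma$ and $x_v(d)>(1+\epsilon)t_v$, choose such a $v$ and lower $d_v$ continuously to $d_v/(1+\epsilon)$.

If $Q+D/2$ becomes singular at any moment, stop at that moment. Take a non-zero null vector $r\ge0$ of this matrix, and return outcome (B) with
$$\pi_v=\frac{d_vr_v^2}{\sum_{u\in U}d_ur_u^2}\quad(v\in U),\qquad \pi_v=0\quad(v\in T).$$

**Step 3: (Rounding)** Write $D=D_0+D_1$, where $D_0$ contains the entries that are at most $\gamma$ and $D_1$ contains the others. Apply Lemma 3 to the matrix $Q+D_0$ and its fractional cover $D_1$, obtaining a set $Y'$. Return outcome (A) with $Y=T\cup Y'$.

**Lemma 5** *This procedure is a 4-test.*

**Proof:** We claim that throughout Step 2,
$$Q+D/2\succeq0\qquad\text{and}\qquad x_v(d)\ge t_v\ \text{ for all }v\in U. \tag{2}$$
All entries of $d$ stay positive, so the first condition implies that $d$ is a fractional cover.

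Initially $Q+D/2\succ0$, and $x_v(d)\ge\Lambda/(\Lambda+R)\ge1/(1+\epsilon)>t_v$. The stopping rule preserves the first condition. By (F2), lowering $d_v$ can only increase the entries of $G$. So $x_u(d)$ does not decrease for $u\ne v$, and $x_v(d)$ drops by a factor of at most $1+\epsilon$. This preserves the second condition.

Suppose that the outcome is (B), and let $X$ be a cover of the original instance. Then $X\cap U$ is a cover of the instance on $U$. By (2) and Lemma 4,
$$\sum_{v\in X}\frac{\pi_v}{t_v}\ \ge\sum_{v\in X\cap U}\frac{\pi_v}{d_vG_{vv}}\ \ge\ \frac14 .$$

Suppose that the outcome is (A). Lemma 3 gives $(Q+D_0)[U\setminus Y']\succ0$, so $Y$ is a cover by (1). Every $v$ with $d_v>\gamma$ has $x_v(d)\le(1+\epsilon)t_v$. Hence $w(Y')\le(1+\epsilon)\sum_{v\in U}w(v)t_v$. The definition of $T$ gives $w(T)\le(1+\epsilon)\sum_{v\in T}w(v)t_v$.

It remains to bound the running time. Each coordinate is lowered at most $1+\log_{1+\epsilon}(\Lambda/\gamma)$ times, which is polynomial. Between iterations, each $d_v$ has the form $\Lambda(1+\epsilon)^{-j}$, so it has polynomial size. To detect singularity, compute $r=(Q+D/2)^{-1}\mathbf e_v\ge0$ before lowering $d_v$. The matrix becomes singular exactly when $d_v$ has dropped by $2/r_v$, and $r$ is then a null vector. □

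### 3.4 Finding the Targets

An outcome of type (B) tells us which targets to raise.

**Lemma 6** *Consider an instance with $n$ items of positive cost, in which a cover exists and the empty set is not a cover. Let $\alpha\ge1$, and let $1/\epsilon\ge10$ be an integer. Given an $\alpha$-test, we can find a cover of cost at most $(1+7\epsilon)\alpha\cdot OPT$ in time polynomial in $1/\epsilon$ and the input size.*

**Proof:** Let $\eta=\epsilon^3/n^2$. For a budget $B>0$, we use the following procedure.

**Procedure Search($B$).** Start with $q_i=1/n$ for all $i$. Repeat $n^3/\epsilon^4$ times:

1. Run the test with $t_i=Bq_i/w(i)$. If it returns a cover, output that cover and stop.
2. Otherwise, let $\pi$ be the vector returned. Let $\tilde\pi_i$ be the least multiple of $\epsilon/n$ that is strictly larger than $(1-\epsilon)\pi_i$. These numbers sum to at most 1. Increase one of them so that they sum to exactly 1.
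3. Replace $q$ by $(1-\eta)q+\eta\tilde\pi$.

The vector $q$ remains a probability vector with entries at least $\epsilon/n$. The rounding in item 2 keeps its encoding length polynomial. Since $\sum_iw(i)t_i=B$, any cover that is output costs at most $(1+\epsilon)B$.

We show that a cover is output whenever $B\ge(1+4\epsilon)\alpha\cdot OPT$. Let $X$ be an optimal cover, and consider
$$\Psi=\sum_{i\in X}w(i)\ln q_i .$$
An update multiplies $q_i$ by $1+u_i$, where $u_i=\eta(\tilde\pi_i/q_i-1)$. Here $|u_i|\le\eta n/\epsilon\le1/2$, and so $\ln(1+u_i)\ge u_i-u_i^2\ge u_i-\eta\epsilon$. Outcome (B) guarantees that
$$\sum_{i\in X}w(i)\frac{\tilde\pi_i}{q_i}\ge(1-\epsilon)B\sum_{i\in X}\frac{\pi_i}{t_i}\ge\frac{(1-\epsilon)B}{\alpha}\ge(1+2\epsilon)OPT .$$
Thus every update increases $\Psi$ by at least $\eta\epsilon\cdot OPT$. But $\Psi$ starts at $-OPT\ln n$ and is never positive. So there are at most $\ln n/(\eta\epsilon)<n^3/\epsilon^4$ updates, and a cover is output.

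We run the procedure for $B=w_{\min}(1+\epsilon)^j$, $j=0,1,\dots$, until it succeeds. Here $w_{\min}\le OPT$ is the smallest cost. The number of trials is polynomial, and the cover found costs at most
$$(1+\epsilon)^2(1+4\epsilon)\alpha\cdot OPT\le(1+7\epsilon)\alpha\cdot OPT. \qquad\square$$

**Theorem 7** *Spectral vertex cover, for symmetric Z-matrices and non-negative costs, has a deterministic polynomial-time 4-approximation. In particular, given an undirected graph with non-negative edge weights and a threshold $\lambda\ge0$, we can delete vertices of cost at most $4\cdot OPT$ so that the spectral radius becomes at most $\lambda$.*

**Proof:** Delete all vertices of cost zero, and stop if the remaining matrix is positive semidefinite. Otherwise, try each vertex $v$ in turn. Delete $v$, and if the rest is not yet positive semidefinite, apply Lemmas 5 and 6 to it with $\epsilon=1/(10n)$. Return the cheapest cover found.

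When $v$ is a most expensive vertex of an optimal cover, $w(v)\ge OPT/n$. The cost of this trial is at most
$$w(v)+4(1+7\epsilon)(OPT-w(v))\le(4+28\epsilon)OPT-3w(v)\le4\cdot OPT. \qquad\square$$

## 4 Hardness Results

### 4.1 Fixed Thresholds

For every fixed integer $\lambda\ge0$, vertex deletion is at least as hard to approximate as vertex cover, even with unit costs and unit weights. Given a graph, attach to every vertex $v$ a clique $C_v$ consisting of $v$ and $\lambda$ new vertices. Each clique has spectral radius exactly $\lambda$.

Deleting a vertex cover of the original graph leaves disjoint cliques of at most $\lambda+1$ vertices, so it is feasible. Conversely, let $X$ be feasible and let $uv$ be an original edge. The graph induced by $C_u\cup C_v$ is connected and properly contains $C_u$, so its spectral radius exceeds $\lambda$. Hence $\{v:X\cap C_v\ne\emptyset\}$ is a vertex cover of size at most $|X|$.

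A factor $2-\epsilon$ is therefore hard under the Unique Games Conjecture [14]. A recent preprint [16] gives the same threshold for vertex cover assuming only P ≠ NP.

### 4.2 Signed and Directed Graphs

Suppose that $Q$ is symmetric but its entries may have any sign. We reduce from the problem of finding a solution of a consistent rational system $Cz=b$ with the fewest non-zero entries. That problem has no constant-factor approximation unless P = NP [1].

Let $c$ be any solution, and let $\Pi$ be the orthogonal projection onto $\ker C$. A sparsest solution $z^*$ uses linearly independent columns. By Cramer's rule, we can therefore compute a number $\Gamma\ge\|c-z^*\|^2$ of polynomial size without knowing $z^*$. Take $Q=\Gamma\Pi-cc^T$, with unit costs.

If $p$ vanishes on the support of $z^*$, then $c^Tp=(c-z^*)^T\Pi p$, and so $(c^Tp)^2\le\Gamma p^T\Pi p$. Thus the support of $z^*$ is a cover. Conversely, let $X$ be a cover. Every $p$ that is orthogonal to $\ker C$ and vanishes on $X$ satisfies $0\le p^TQp=-(c^Tp)^2$. Hence $c$ is the sum of a vector in $\ker C$ and a vector supported on $X$. The latter vector solves the system.

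Symmetry is needed as well. A directed graph has spectral radius 0 exactly when it is acyclic. So the directed problem contains directed feedback vertex set, for which every constant factor is hard under the Unique Games Conjecture [21]. A recent preprint [17] gives NP-hardness.

## 5 Edge Deletion

Now the costs are on the edges. For $e=uv$, let $A_e=a(e)(\mathbf e_u\mathbf e_v^T+\mathbf e_v\mathbf e_u^T)$. Let $Q=K-\sum_eA_e$, where $K$ is diagonal. In this section, a *cover* is a set $X\subseteq E$ with $Q+\sum_{e\in X}A_e\succeq0$. By (F3), supersets of covers are covers.

We may assume that the diagonal of $K$ is positive. Indeed, a negative entry makes the instance infeasible. A zero entry forces the deletion of all edges at its vertex, after which the vertex can be dropped.

A *fractional cover* is now a vector $\delta\in(0,1/2]^E$ such that
$$M=Q+W\succ0,\qquad\text{where } W=\sum_e\delta_eA_e .$$
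With $G=M^{-1}$, define for each edge $e=uv$
$$x_e(\delta)=2\delta_e\bigl(1+(1-\delta_e)a(e)G_{uv}\bigr).$$
Deleting an edge is an update of rank two, so we round its two directions separately.

**Lemma 8** *Let $\delta$ be a fractional cover and let $F\subseteq E$. We can find in polynomial time a set $Y\subseteq F$ such that $w(Y)\le\sum_{e\in F}w(e)x_e(\delta)$ and*
$$Q+\sum_{e\in Y}A_e+\sum_{e\notin F}\delta_eA_e\succ0 .$$

**Proof:** Replace each $e=uv\in F$ by arcs $(u,v)$ and $(v,u)$, each of cost $w(e)$. The arc $(u,v)$ controls the entry $M_{uv}=-(1-\delta_e)a(e)$. Deleting the arc sets this entry to 0, and keeping it sets the entry to $-a(e)$.

We process the arcs one at a time, maintaining that $M$ is an M-matrix, not necessarily symmetric. Let $G$ be its current inverse. The *value* of an unprocessed arc $(u,v)$ is $\delta_e(1+(1-\delta_e)a(e)G_{vu})$. Let $\Phi$ be the cost of the deleted arcs plus the sum of cost times value over the unprocessed arcs. Initially $\Phi=\sum_{e\in F}w(e)x_e(\delta)$.

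Consider an arc $(u,v)$ of value $x$. Abbreviate $a=a(e)$, and put $H=G\mathbf e_u\mathbf e_v^TG\ge0$. Deleting the arc gives an M-matrix by (F2), with inverse
$$G^-=G-\frac{(1-\delta_e)a}{1+(1-\delta_e)aG_{vu}}\,H\le G.$$
If $x\ge1$, we delete the arc, and $\Phi$ does not increase.

Otherwise, $1-x=(1-\delta_e)(1-\delta_eaG_{vu})$ is positive. Keeping the arc then gives a Z-matrix with inverse
$$G^+=G+\frac{\delta_ea}{1-\delta_eaG_{vu}}\,H\ge0,$$
so it is again an M-matrix. We have $xG^-+(1-x)G^+=G$, and the values of the other arcs are affine in $G$. As in Lemma 3, one of the two options does not increase $\Phi$.

At the end, let $Y$ consist of the edges with at least one deleted arc. Then $w(Y)\le\Phi$. The matrix in the statement is a symmetric Z-matrix that is entrywise at least the final $M$. It is positive definite by (F1) and (F2). □

Put $N=Q+W/2$, and suppose that a non-zero $r\ge0$ satisfies $r^TNr\le0$. Since $K\succ0$, some edge $uv$ has $r_ur_v>0$. We can therefore define the probability vector
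$$\pi_e=\frac{\delta_e\,r^TA_er}{r^TWr}. \tag{3}$$

**Lemma 9** *Let $\delta$ be a fractional cover, and let $r\ge0$ be a non-zero vector with $Nr=0$. Then every cover $X$ satisfies $\sum_{e\in X}\pi_e/x_e(\delta)\ge5/48$.*

**Proof:** Scale $r$ so that $r^TWr=1$. Then $\pi_e=2\delta_ea(e)r_ur_v$ for $e=uv$. Note that $Mr=Wr/2\ge0$.

Let $C=\sum_{e\in X}(1-\delta_e)A_e$. By (F2), $M+C$ is an M-matrix, so $p=(M+C)^{-1}Mr$ is non-negative. The definition of $p$ gives $r=p+GCp$, and in particular $p\le r$. Define
$$S=r^TWp,\qquad P=p^TWp,\qquad \xi=\sum_{e\in X}\delta_e\,p^TA_ep\ge0 .$$

For $e=uv\in X$, the identity $r=p+GCp$ gives $r_u\ge p_u+G_{uv}(1-\delta_e)a(e)p_u$. That is, $p_u\le2\delta_er_u/x_e(\delta)$, and the same holds at $v$. So $r^TA_ep\le2\pi_e/x_e(\delta)$. Summing over $X$, and using $p\le r$ and $Cp=M(r-p)$, we get
$$2\sum_{e\in X}\frac{\pi_e}{x_e(\delta)}\ \ge\ r^TCp+\xi\ =\ \frac{1-S}{2}+\xi. \tag{4}$$

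Next, $p^T(M+C)p=p^TMr=S/2$. This has two consequences. The matrix $M+C-W+\sum_{e\in X}\delta_eA_e$ equals $Q+\sum_{e\in X}A_e\succeq0$, and therefore
$$P\le S/2+\xi. \tag{5}$$
Also $M+C=N+W/2+C$ and $p^TCp\ge0$, and therefore
$$p^TNp\le(S-P)/2. \tag{6}$$

Write $p_v=h_vr_v$, taking $h_v=0$ when $r_v=0$. In the following sums, $u$ and $v$ are the endpoints of $e$. We have $S=\sum_e\pi_e(h_u+h_v)/2$ and $P=\sum_e\pi_eh_uh_v$. Since $Nr=0$ and $\delta_e\le1/2$,
$$p^TNp=\sum_e(1-\delta_e/2)\,a(e)r_ur_v(h_u-h_v)^2\ \ge\ \frac34\sum_e\pi_e(h_u-h_v)^2 .$$
Jensen's inequality, followed by (6) and (5), now gives
$$S^2\le P+\frac14\sum_e\pi_e(h_u-h_v)^2\le P+\frac{S-P}{6}\le\frac7{12}S+\frac56\xi .$$

If $S\le7/12$, the right side of (4) is at least $5/24$. If $S>7/12$, then $\xi\ge\frac65S(S-\frac7{12})\ge\frac12(S-\frac7{12})$, and the right side of (4) is again at least $5/24$. □

**Theorem 10** *Spectral radius minimization by edge deletion, in undirected graphs with non-negative edge weights and costs, has a deterministic polynomial-time 10-approximation that does not exceed the threshold.*

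**Proof:** We describe a $(48/5)$-test. Delete the set $T$ of edges with $t_e\ge1$. From now on, $E$ and $Q$ refer to the remaining graph. If $X$ is a cover of the original graph, then $X\setminus T$ is a cover of this one. Set $\delta_e=t_e/2$ for all $e\in E$.

Suppose first that $N$ is not positive definite. Gaussian elimination and (F3) provide a non-zero rational $r\ge0$ with $r^TNr\le0$. Every cover $X$ then satisfies
$$\sum_{e\in X}r^TA_er\ge-r^TQr\ge r^TWr/2 .$$
For the vector (3), this says that $\sum_{e\in X}\pi_e/t_e\ge1/4$. We return outcome (B).

Otherwise $N\succ0$, so $M\succ0$ by (F1) and (F2), and $x_e(\delta)\ge t_e$ for all $e$. Let $F$ denote the current set of edges with $\delta_e>\gamma/R$. While some $e\in F$ has $x_e(\delta)>(1+\epsilon)t_e$, lower $\delta_e$ continuously by a factor $1+\epsilon$, stopping if $N$ becomes singular.

During an iteration, $M$ is entrywise at least the value that $N$ had when the iteration began. So $M$ remains positive definite. Both $G$ and $1-\delta_e$ can only increase, so the inequalities $x_e(\delta)\ge t_e$ are preserved. The number of iterations is polynomial, as in Lemma 5. There are two ways to finish.

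- If $N$ becomes singular, take a non-zero null vector $r\ge0$. By Lemma 9, the vector (3) is a valid outcome (B). The determinant of $N$ has degree at most two in $\delta_e$. Hence the stopping point, $r$ and $\pi$ can be computed exactly in a real quadratic field, which suffices for the rounding in Procedure Search.
- If the loop ends, apply Lemma 8 to $F$, and add $T$ to the result. The matrix $\sum_{e\notin F}\delta_eA_e$ has norm at most $\gamma$, so this set is a cover by (1). Its cost is at most $(1+\epsilon)\sum_ew(e)t_e$, summed over all original edges. This is outcome (A).

To obtain the theorem, delete all edges of cost zero. Unless they already form a cover, apply Lemma 6 with the edges as items and $\epsilon=1/200$. The resulting factor is $\frac{48}{5}\cdot\frac{207}{200}<10$. □

## 6 Extensions

In Theorem 7 we may declare some indices undeletable, provided that a cover avoiding them exists. It suffices to give each of them a cost larger than four times the total cost of the deletable indices.

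### 6.1 Hard Capacities with Multiplied Loads

We return to the setting of [8], with the middle rule in place of the first. Vertex $v$ has a free capacity $k_0(v)\ge0$. We may buy up to $m(v)$ copies of $v$, each costing $w(v)$ and adding $k(v)>0$ to its capacity. The loads must satisfy $y(e,u)y(e,v)\ge a(e)^2$ on every edge and must respect all capacities.

**Corollary 11** *Feasible instances of this problem can be approximated within a factor 4 in polynomial time, without violating any capacity or multiplicity.*

**Proof:** Split the copies of each vertex $v$ into $O(\log(m(v)+1))$ bundles whose sizes have subset sums exactly $0,1,\dots,m(v)$. We build a symmetric Z-matrix $Q$ indexed by the vertices and the bundles. On the vertices, which are undeletable, it equals $\mathrm{diag}(k_0(v)+m(v)k(v))-A$. A bundle $s$ of $j$ copies of $v$ has cost $jw(v)$, and entries $Q_{ss}=jk(v)$ and $Q_{sv}=Q_{vs}=-jk(v)$. All other entries are zero.

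Delete a set $X$ of bundles, and take the Schur complement onto the vertices. Each surviving bundle subtracts its capacity from the diagonal entry of its vertex. The result is $K-A$, where $K$ holds the capacities obtained by buying exactly the bundles in $X$. By Lemma 1, $X$ is a cover if and only if this purchase is feasible. □

### 6.2 A Budget in Place of a Threshold

Let $\lambda^*$ be the least spectral radius attainable by deleting vertices of total cost at most $B$.

**Corollary 12** *In an undirected graph with non-negative edge weights, we can find in polynomial time a vertex set of cost at most $4B$ whose deletion leaves spectral radius at most $\lambda^*$. The analogous statement for edges holds with $10B$.*

**Proof:** Scale $A$ to be integral, and let $R\ge1$ bound its norm. Let $A'$ and $A''$ be the matrices of two subgraphs, padded with zeros to order $n$. The difference of their spectral radii is an eigenvalue of $A'\otimes I-I\otimes A''$. By Lemma 2, it is either zero or at least $\sigma=(2R)^{-n^2}$ in absolute value.

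Call a threshold *good* if Theorem 7 returns a set of cost at most $4B$ for it. Every threshold that is at least $\lambda^*$ is good. If 0 is good, we are done. Otherwise, bisection on $[0,R]$ finds a good threshold $\lambda_2$ and a threshold $\lambda_1$ that is not good, with $\lambda_2<\lambda_1+\sigma$. Since $\lambda_1<\lambda^*$, the set returned for $\lambda_2$ leaves spectral radius less than $\lambda^*+\sigma$, and hence at most $\lambda^*$. For edges, use Theorem 10 instead. □

### 6.3 Grounded Laplacians and Hitting Times

Let $L$ be the Laplacian of a connected undirected graph with at least two vertices and positive edge weights. Let the vertices have non-negative costs.

**Corollary 13** *For each of the following conditions, and any given bound $\tau\ge0$, finding a cheapest set $X\subseteq V$ that satisfies it has a polynomial-time 4-approximation.*

1. *Every eigenvalue of the grounded Laplacian $L[V\setminus X]$ is at least $\tau$.*
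2. *The random walk started from its stationary distribution reaches $X$ in at most $\tau$ steps in expectation.*
3. *After $X$ is deleted, the total Katz–Bonacich centrality $\mathbf 1^T(I-\beta A[V\setminus X])^{-1}\mathbf 1$ is at most $\tau$. Here $\beta\ge0$ is given and satisfies $I-\beta A\succ0$.*

The third problem is the covering form of the key group problem in network games [3].

**Proof:** For the first condition, apply Theorem 7 to $L-\tau I$. For the other two, apply it to
$$\begin{pmatrix}H&-b\\-b^T&\theta\end{pmatrix},$$
where the last index is undeletable, $H$ is a symmetric Z-matrix, $b\ge0$ and $\theta\ge0$. Let $U=V\setminus X$. If $H[U]\succ0$, taking the Schur complement shows that $X$ is a cover exactly when $b_U^TH[U]^{-1}b_U\le\theta$.

For the third condition, take $H=I-\beta A$, $b=\mathbf 1$ and $\theta=\tau$.

For the second, take $H=L$, let $b$ be the vector of weighted degrees, and let $\theta=\tau\sum_vb_v$. If $X\ne\emptyset$, then $L[U]\succ0$, and $L[U]^{-1}b_U$ is the vector of expected hitting times of $X$. The stationary distribution is proportional to $b$, so being a cover is exactly the required condition. The empty set is not a cover, because $L\mathbf 1=0$ and $b^T\mathbf 1>0$. □
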